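\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\rf}{\mathsf{ref}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\arm}{\mathsf{arm}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\demo}{\hfill$\triangle$}

\begin{document}

\title{Exact Mimicking and the Possible Value Functions\\ in Finite POMDPs with Stage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
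\maketitle

\begin{abstract}
In a finite partially observable Markov decision process (POMDP) with stage duration $h\in(0,1]$, the probabilities of leaving a state are multiplied by $h$. For signals that are deterministic functions of the state, Novikov (2026) proved that the long-run average payoff of any strategy can be reproduced at any larger duration, so that the asymptotic value $V(h)$ is nondecreasing. Under the same assumption, we extend this theorem to discounted payoffs, with an explicit change of the discount rate, and to durations that vary from stage to stage. We then prove a converse at the level of values. Let $V(0)$ be the value obtained when first the duration and then the discount rate vanish. A function on $[0,1]$ is the function $V$ of some finite POMDP with deterministic signals and real transition probabilities if and only if it is nondecreasing on $[0,1]$ and left-continuous on $(0,1)$. State-blind POMDPs of a fixed size suffice. In particular, $V$ may jump on a dense set, and the two limits need not commute. This answers two questions left open by Novikov. With random signals, the possible functions $V$ on $(0,1]$ are exactly the bounded functions that are lower semi-continuous on $(0,1)$.
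\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Note:} The symbol $\triangle$ closes definitions, remarks and examples. We write $\N^*=\{1,2,\dots\}$ and $\N_0=\N^*\cup\{0\}$. Inequalities between vectors or matrices, strict or not, hold in every entry.

\section{Introduction}

\textbf{Partially observable Markov decision processes (POMDPs)}, which go back to Drake \cite{Dra62}, describe a decision maker who controls a Markov chain that he cannot see. His payoff depends on the hidden state and on his action, and all he has to go on is a sequence of signals. In this paper the sets of states, actions and signals are finite. Except in \S\ref{random}, the signal is a deterministic function of the current state. A POMDP with a single signal is called state-blind.

\textbf{Stage duration} is a device due to Neyman \cite{Ney13} for passing from discrete to continuous time. From a model $G_1$ one obtains a model $G_h$ by multiplying the discount rate $\lambda$, and the probabilities of changing state, by $h\in(0,1]$. Write $V_\lambda(h)$ for its value. Most of the literature treats zero-sum games, in this or a related discretization, and lets $h$ tend to $0$:
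\begin{enumerate}
\item Observed state: \cite{Ney13}, and \cite{SorVig16}, where the duration may depend on the stage;
\item Hidden state and symmetric information: \cite{Sor18,Nov24a,Nov24b};
\item Asymmetric information: \cite{Car16}.
\end{enumerate}

The work closest to ours is Novikov \cite{Nov26}, which studies $V(h)=\lim_{\lambda\to0}V_\lambda(h)$ for POMDPs. Its main theorem says that every strategy in $G_h$ has a counterpart in $G_1$ with the same long-run average payoff. It follows that $V$ is nondecreasing, and $V$ is also shown to be left-continuous on $(0,1)$. Two questions are left open there: whether $V$ is continuous on $(0,1)$ \cite[\S5.2]{Nov26}, and whether
\begin{equation}\label{swap}
\lim_{\lambda\to0}\lim_{h\to0}V_\lambda(h)=\lim_{h\to0}\lim_{\lambda\to0}V_\lambda(h)
\end{equation}
\cite[\S1]{Nov26}. We denote the left-hand side of \eqref{swap} by $V(0)$.

Our \textbf{main goal} is to strengthen the mimicking theorem and to determine exactly which functions $V$ can occur. Theorem~\ref{mimic} shows that exact mimicking is possible for every discounted payoff, and for every nonsummable sequence of durations bounded by the target duration. Theorem~\ref{charac} shows that the functions $V:[0,1]\to\R$ are precisely the nondecreasing functions that are left-continuous on $(0,1)$.

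These theorems have the following consequences:
\begin{enumerate}
\item Corollary~\ref{mono}: For each $m>0$, the discounted value $V_{1/(m+h)}(h)$ is nondecreasing in $h$;
\item Corollary~\ref{zero}: The left-hand side of \eqref{swap} exists and is at most the right-hand side;
\item Corollary~\ref{answers}: Both open questions have a negative answer, even for state-blind POMDPs.
\end{enumerate}

The last section contains two further results:
\begin{enumerate}
\item In \S\ref{small}, we give explicit counterexamples to both questions with 20 states.
\item In \S\ref{random}, we allow random signals, for which \cite[Example~2]{Nov26} shows that monotonicity can fail. Theorem~\ref{noisy} shows that boundedness and lower semi-continuity on $(0,1)$ are then the only restrictions on $V:(0,1]\to\R$.
\end{enumerate}

Our proofs relate to earlier work as follows:
\begin{enumerate}
\item The decomposition of a play into active and frozen stages comes from \cite{Nov26}. The additional idea in Theorem~\ref{mimic} is to simulate these stages with biased coins, the bias depending on the discount rate. For an observed state, the resulting inequality between values is a known equality \cite{Ney13,SorVig16}. The existence of $\lim_{h\to0}V_\lambda(h)$ was known for an observed state \cite{Ney13} and in the state-blind case \cite{Nov24a}. Our passage to the limit in $\lambda$ is a compactness argument in the spirit of Renault \cite{Ren11}.
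\item Theorem~\ref{charac} uses ideas from the theory of probabilistic automata. Comparing two rare events through repeated restarts, and checking a counter machine in this way, are due to Freivalds \cite{Fre81} and Condon and Lipton \cite{ConLip89}; see also \cite{Mad03,Rot24}. Gimbert and Oualhadj \cite{GimOua10} gave an automaton whose value jumps when a transition probability crosses a threshold. Dimitrijevs and Yakary{\i}lmaz \cite{DimYak18}, among others, store an arbitrary set of integers in one real transition probability. We add a mechanism that measures $h$ while making the rest of the automaton insensitive to $h$, and a construction that produces a prescribed value exactly, for all $h$ at once.
\end{enumerate}

\section{POMDPs with stage duration}

We keep the notation of \cite{Nov26}. A POMDP $G_1=(\Omega,A,S,f,g,P,p_1)$ consists of finite sets of states, actions and signals, a signal function $f:\Omega\to S$, a payoff function $g:\Omega\times A\to\R$, a transition function $P:\Omega\times A\to\Delta(\Omega)$, and the law $p_1$ of the first state. At stage $n$ the decision maker sees $s_n=f(\omega_n)$, plays $a_n$ and earns $g(\omega_n,a_n)$, which he does not see. Then $\omega_{n+1}$ is drawn from $P(\omega_n,a_n)$. A strategy $\sigma$ assigns a mixed action to each history $(s_1,a_1,\dots,a_{n-1},s_n)$.

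\begin{definition}[\cite{Ney13,Nov26}]\label{defh}
For $h\in(0,1]$, the POMDP $G_h$ is obtained by replacing $P$ with $P_h(\omega,a)=hP(\omega,a)+(1-h)\delta_\omega$. For $0<\lambda\le1/h$, put
\[
V_\lambda(h)=\sup_\sigma\E^h_\sigma\sum_{n\ge1}\lambda h(1-\lambda h)^{n-1}g(\omega_n,a_n),
\qquad V(h)=\lim_{\lambda\to0}V_\lambda(h).
\]
We write $V_\lambda(h,p)$ when the initial law is $p$ in place of $p_1$. \demo
\end{definition}

\begin{definition}
A \emph{duration sequence} is a sequence $\hh=(h_n)_{n\ge1}$ in $(0,1]$ with $\sum_n h_n=\infty$. In $G_\hh$, the transition at stage $n$ is $P_{h_n}$. For $m\in(0,\infty)$, put
\begin{align*}
\gamma_m(\sigma,\hh)&=\E^\hh_\sigma\sum_{n\ge1}\frac{h_n}{m+h_n}\Big(\prod_{j<n}\frac{m}{m+h_j}\Big)g(\omega_n,a_n),\\
\gamma_\infty(\sigma,\hh)&=\liminf_{N\to\infty}\frac{1}{h_1+\dots+h_N}\,\E^\hh_\sigma\sum_{n\le N}h_n\,g(\omega_n,a_n).
\end{align*}
The weights in the first line sum to $1$. We identify a number $h$ with the constant sequence. \demo
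\end{definition}

Thus $\gamma_m(\sigma,h)$ is the discounted payoff of Definition~\ref{defh} with $\lambda=1/(m+h)$, and $\gamma_\infty(\sigma,h)$ is the long-run average payoff denoted by $R(\sigma,h)$ in \cite{Nov26}.

\begin{remark}\label{known}
We use two known results, both valid for random signals as well.
\begin{enumerate}
\item The limit $V(h)$ exists and equals $\sup_\sigma\gamma_\infty(\sigma,h)$ \cite{RSV02}.
\item This supremum may be restricted to strategies implemented by finite automata \cite{Cha22}.
\end{enumerate}
Under such a strategy, the state, signal and memory form a finite Markov chain. Its transition matrix is affine in $h$ and has the same support for all $h\in(0,1)$, so its long-run average payoff is continuous on $(0,1)$. Hence $V$ is lower semi-continuous on $(0,1)$, as in \cite[Proposition~1]{Nov26}. \demo
\end{remark}

\section{Main results}

All POMDPs in this section are finite and have deterministic signals.

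\begin{theorem}\label{mimic}
Let $h\in(0,1]$, let $\hh$ be a duration sequence with $h_n\le h$ for all $n$, and let $m\in(0,\infty]$. For every strategy $\sigma$ in $G_\hh$ there is a strategy $\widehat\sigma$ in $G_h$ such that
\[
\gamma_m(\sigma,\hh)=\gamma_m(\widehat\sigma,h).
\]
The strategy $\widehat\sigma$ depends on $\sigma,\hh,h,m$, but not on $\Omega,f,g,P,p_1$.
\end{theorem}

The case of a constant sequence $\hh$ and $m=\infty$ is \cite[Theorem~1 and Corollary~1]{Nov26}.

\begin{corollary}\label{mono}
For each $m\in(0,\infty)$, the function $h\mapsto V_{1/(m+h)}(h)$ is nondecreasing on $(0,1]$. In particular, for all $\lambda,h\in(0,1]$,
\[
V_\lambda(h)\le V_{\lambda/(1+\lambda-\lambda h)}(1).
\]
\end{corollary}

\begin{corollary}\label{zero}
The limits $V_\lambda(0):=\lim_{h\to0}V_\lambda(h)$, for $\lambda\in(0,1]$, and $V(0):=\lim_{\lambda\to0}V_\lambda(0)$ exist. The function $V$ is nondecreasing on $[0,1]$.
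\end{corollary}

\begin{theorem}\label{charac}
For a function $W:[0,1]\to\R$, the following are equivalent:
\begin{enumerate}
\item $W$ is nondecreasing on $[0,1]$ and left-continuous on $(0,1)$;
\item Some POMDP satisfies $V(h)=W(h)$ for all $h\in[0,1]$;
\item Some state-blind POMDP satisfies $V(h)=W(h)$ for all $h\in[0,1]$.
\end{enumerate}
In item 3, the numbers of states and actions can be chosen independently of $W$.
\end{theorem}

\begin{corollary}\label{answers}
Every countable subset of $(0,1)$ is the set of discontinuities of $V$ for some state-blind POMDP. There is also a state-blind POMDP for which \eqref{swap} fails.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item In Theorem~\ref{mimic}, the parameter $m$ has to be the same on both sides. Indeed, take one action and an initial state with payoff $1$ that leads to an absorbing state with payoff $0$. Then $\gamma_m=1/(m+1)$ for all durations.
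\item Theorem~\ref{charac} allows arbitrary real transition probabilities, as does \cite{Nov26}. For a counterexample to continuity with rational data, see \S\ref{small}. \demo
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{mimic}}

\subsection{Construction of the mimicking strategy}

We may assume that $h=1$. Indeed, $P_{h_n}=(P_h)_{h_n/h}$, as noted in \cite{Nov26}, and the weights in $\gamma_m$ do not change when $m$ and all durations are divided by $h$.

For any duration sequence, we generate the play with independent coins $X_n\in\{0,1\}$. The coin $X_n$ is tossed after $a_n$ is chosen, and it equals $1$ with probability equal to the duration of stage $n$. If $X_n=1$, the stage is \emph{active} and the next state is drawn from $P$. Otherwise the state is frozen. Let $T_k$ be the $k$-th active stage, with $T_0=0$. All $T_k$ are almost surely finite, by the Borel--Cantelli lemma.

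Define the biased durations $\widetilde\hh=(\widetilde h_n)$ by
\[
\widetilde h_n=\frac{(m+1)h_n}{m+h_n}\quad\text{if }m<\infty,\qquad \widetilde h_n=h_n\quad\text{if }m=\infty.
\]
This is a duration sequence, since $h_n\le\widetilde h_n\le1$.

\begin{definition}
The strategy $\widehat\sigma$ in $G_1$ is the following procedure. The decision maker privately tosses independent coins with $\P(X_n=1)=\widetilde h_n$, computes the times $T_k$, and maintains a virtual history. At stage $k$, having seen $s_k$, he runs $\sigma$ through the virtual stages $T_{k-1}+1,\dots,T_k$, giving it the signal $s_k$ at each of them. He then plays the action drawn at the virtual stage $T_k$. \demo
\end{definition}

By Kuhn's theorem, this procedure is equivalent to a behavior strategy. That strategy is the conditional law of the $k$-th output given the earlier outputs, for given inputs $s_1,\dots,s_k$, so it does not involve $\Omega,f,g,P,p_1$.

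\subsection{Proof of Theorem~\ref{mimic} and Corollaries~\ref{mono}--\ref{zero} modulo technical lemmas}

Put $\widehat g_k=\E^{\widetilde\hh}_\sigma\, g(\omega_{T_k},a_{T_k})$.

\begin{lemma}\label{law}
The law of $(\omega_k,a_k)_{k\ge1}$ under $\widehat\sigma$ in $G_1$ equals the law of $(\omega_{T_k},a_{T_k})_{k\ge1}$ under $\sigma$ in $G_{\widetilde\hh}$.
\end{lemma}

\begin{lemma}\label{tilt}
We have
\[
\gamma_m(\sigma,\hh)=\sum_{k\ge1}\frac1{m+1}\Big(\frac m{m+1}\Big)^{k-1}\widehat g_k\quad\text{if }m<\infty,
\qquad
\gamma_m(\sigma,\hh)=\liminf_{K\to\infty}\frac1K\sum_{k\le K}\widehat g_k\quad\text{if }m=\infty.
\]
\end{lemma}

\begin{lemma}\label{scales}
Suppose that $0\le g\le1$. For all $h,\lambda,\mu,\nu\in(0,1]$ and $p\in\Delta(\Omega)$,
\[
V_\nu(h,p)\ge V_\mu(h,p)-\frac\mu\lambda-\frac\nu\mu-\|V_\nu(h,\cdot)-V_\lambda(h,\cdot)\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{mimic}]
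By Lemma~\ref{law}, $\widehat g_k$ is the expected payoff of $\widehat\sigma$ at stage $k$ of $G_1$. So in both cases the expression in Lemma~\ref{tilt} is $\gamma_m(\widehat\sigma,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mono}]
Apply Theorem~\ref{mimic} to a constant sequence and take the supremum over $\sigma$. For the displayed inequality, which is trivial when $h=1$, take $m=1/\lambda-h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{zero}]
We may assume that $0\le g\le1$. Let $\lambda_h=\lambda/(1+\lambda h)$. By Corollary~\ref{mono} with $m=1/\lambda$, the quantity $V_{\lambda_h}(h,p)$ decreases to a limit as $h\downarrow0$. The weight of each stage under $\lambda_h$ is at least $\lambda_h/\lambda$ times its weight under $\lambda$. Therefore
\[
|V_\lambda(h,p)-V_{\lambda_h}(h,p)|\le1-\lambda_h/\lambda\le\lambda h .
\]
Hence $V_\lambda(0,p)$ exists, and
\begin{equation}\label{below}
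V_\lambda(0,p)\le V_{\lambda_h}(h,p)\qquad\text{for all }h\in(0,1].
\end{equation}

The payoff of a fixed strategy is affine in $p$, so all the functions $V_\lambda(h,\cdot)$ are $1$-Lipschitz for the $\ell^1$ norm. The convergence as $h\to0$ is therefore uniform in $p$, and Lemma~\ref{scales} also holds for $h=0$. By the Arzel\`a--Ascoli theorem, the family $(V_\lambda(0,\cdot))_\lambda$ is relatively compact in the uniform norm.

Let $u$ and $u'$ be two of its accumulation points as $\lambda\to0$. In Lemma~\ref{scales} with $h=0$, first let $\nu\to0$ along a sequence giving $u$, then $\mu\to0$ along a sequence giving $u'$, and finally $\lambda\to0$ along a sequence giving $u$. We obtain $u\ge u'$, and by symmetry $u=u'$. So $V(0)$ exists. Monotonicity follows by letting $\lambda\to0$ in \eqref{below} and $m\to\infty$ in Corollary~\ref{mono}.
\end{proof}

\subsection{Proof of Lemma~\ref{law}}

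\begin{proof}
Consider the play of $\widehat\sigma$ in $G_1$. Let $a'_n$ be the action drawn at virtual stage $n$, and put $\omega'_n=\omega_k$ for $T_{k-1}<n\le T_k$. Since signals are deterministic, the signal given to $\sigma$ at virtual stage $n$ is $f(\omega'_n)$.

Reveal the random variables in the order $\omega'_1,a'_1,X_1,\omega'_2,\dots$ Given the past, $a'_n$ has the law that $\sigma$ prescribes after $(f(\omega'_1),a'_1,\dots,f(\omega'_n))$. Next, $X_n$ equals $1$ with probability $\widetilde h_n$. Finally, $\omega'_{n+1}$ equals $\omega'_n$ if $X_n=0$, and has law $P(\omega'_n,a'_n)$ if $X_n=1$. So $(\omega'_n,a'_n,X_n)_n$ is a play of $\sigma$ in $G_{\widetilde\hh}$. By construction, $(\omega'_{T_k},a'_{T_k})=(\omega_k,a_k)$.
\end{proof}

\subsection{Proof of Lemma~\ref{tilt}}

\begin{proof}
Let $m<\infty$. For $x\in\{0,1\}^{n-1}$, let $e(x)$ be the expected payoff of $\sigma$ at stage $n$ when the first $n-1$ coins are set equal to $x$. This number does not depend on the durations. Both sides of the claimed identity are averages of the bounded numbers $e(x)$, so it suffices to compare coefficients.

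Suppose that $x$ has $k-1$ entries equal to $1$. On the left, the coefficient of $e(x)$ is
\begin{equation}\label{coef}
\frac{h_n}{m+h_n}\prod_{j:\,x_j=1}\frac{mh_j}{m+h_j}\prod_{j:\,x_j=0}\frac{m(1-h_j)}{m+h_j}.
\end{equation}
We have $\frac{h_j}{m+h_j}=\frac{\widetilde h_j}{m+1}$ and $\frac{m(1-h_j)}{m+h_j}=1-\widetilde h_j$. So \eqref{coef} equals
\[
\frac1{m+1}\Big(\frac m{m+1}\Big)^{k-1}\cdot\widetilde h_n\prod_{j:\,x_j=1}\widetilde h_j\prod_{j:\,x_j=0}(1-\widetilde h_j).
\]
The expression after the dot is the probability, in $G_{\widetilde\hh}$, that the first $n-1$ coins equal $x$ and $T_k=n$. As $X_n$ is independent of the past and of $(\omega_n,a_n)$, this is the coefficient of $e(x)$ on the right.

Now let $m=\infty$, so that $\widetilde\hh=\hh$. We use a variance bound, as in \cite[Lemma~3]{Nov26}. Put $t_N=h_1+\dots+h_N$ and $K_N=X_1+\dots+X_N$. Then
\[
\E^\hh_\sigma\sum_{n\le N}h_n\,g(\omega_n,a_n)=\E^\hh_\sigma\sum_{n\le N}X_n\,g(\omega_n,a_n)=\E^\hh_\sigma\sum_{k\le K_N}g(\omega_{T_k},a_{T_k}).
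\]
The variable $K_N$ has mean $t_N$ and variance at most $t_N$. So the last expression differs from $\sum_{k\le\lfloor t_N\rfloor}\widehat g_k$ by at most $\|g\|_\infty(\sqrt{t_N}+1)$. Since $h_n\le1$, the nondecreasing sequence $\lfloor t_N\rfloor$ runs through all positive integers. Dividing by $t_N$ and taking the lower limit gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{scales}}

\begin{proof}
Fix a strategy $\sigma$ in $G_h$ with initial law $p$. Let $g_n$ be its expected payoff at stage $n$, and let $\xi_n$ be the conditional law of $\omega_n$ given the history at stage $n$. Put $\theta_n=\mu h(1-\mu h)^{n-1}$.

The decision maker may follow $\sigma$ for $n-1$ stages and then play optimally. Hence
\begin{equation}\label{s1}
V_\nu(h,p)\ge(1-\nu h)^{n-1}\,\E V_\nu(h,\xi_n)\ge\E V_\nu(h,\xi_n)-(n-1)\nu h .
\end{equation}
From stage $n$ on, he may also continue with $\sigma$. Hence
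\begin{equation}\label{s2}
\E V_\lambda(h,\xi_n)\ge\sum_{j\ge0}\lambda h(1-\lambda h)^j g_{n+j}.
\end{equation}
Since $(\theta_n)$ is nonincreasing, $\sum_n\theta_ng_{n+j}\ge\sum_n\theta_ng_n-j\mu h$. Averaging \eqref{s1} and \eqref{s2} with the weights $\theta_n$ therefore gives
\[
V_\nu(h,p)\ge\sum_n\theta_n\E V_\nu(h,\xi_n)-\frac\nu\mu,
\qquad
\sum_n\theta_n\E V_\lambda(h,\xi_n)\ge\sum_n\theta_ng_n-\frac\mu\lambda .
\]
Combine these two bounds and take the supremum over $\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{charac}}

\subsection{Construction of the POMDP}

We build a POMDP in which the decision maker spells out words to a hidden automaton. The weight of a word is the ratio of his probability of losing to his probability of winning. Each letter carries a random mark, and the duration $h$ affects the asymptotic value only through these marks.

\begin{definition}
A \emph{weighted automaton} $\cA$ consists of a finite alphabet $\Sigma=\Sigma_1\sqcup\Sigma_2$, a finite set $Q$, a row vector $\alpha\ge0$ and a column vector $\beta\ge0$ indexed by $Q$, and $Q\times Q$ matrices $0\le M^1_\ell\le M^0_\ell$ for $\ell\in\Sigma$. Put $M_\ell(t)=(1-t)M^0_\ell+tM^1_\ell$. For $x\in[0,1]^2$, the \emph{weight} of a word $w=w_1\cdots w_n$ is
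\[
F_x(w)=\alpha\,M_{w_1}(t_1)\cdots M_{w_n}(t_n)\,\beta,\qquad\text{where }t_k=x_i\text{ if }w_k\in\Sigma_i .
\]
We write $I(x)=\inf_wF_x(w)$, the infimum being over all words, including the empty one. \demo
\end{definition}

Weights can be added by taking direct sums of automata. Weights of automata with $M^0=M^1$ can be multiplied by taking tensor products.

\begin{definition}\label{reader}
Fix $c\in(0,1)$ such that $c(1+\sum_i\alpha_i)\le1$, all $c\beta_i\le1$, and all the matrices $cM^0_\ell$ are substochastic. The \emph{reader} of $\cA$ has state set $\overline Q=Q\sqcup\{\rf,\out,\win,\lose\}$. Its initial law $\overline\alpha$ puts mass $c\alpha_i$ on $i\in Q$, mass $c$ on $\rf$, and the rest on $\out$. It reads \emph{symbols} from $\Sigma\sqcup\{\#,\flat\}$, each with a \emph{mark} $b\in\{0,1\}$. The states $\win$ and $\lose$ are absorbing. From the other states, the reader moves as follows.
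\begin{enumerate}
\item On $\ell\in\Sigma$, it moves from $i\in Q$ to $j\in Q$ with probability $cM^b_\ell(i,j)$, and stays at $\rf$ with probability $c$. In all other cases it goes to $\out$.
\item On $\#$, it moves from $i\in Q$ to $\lose$ with probability $c\beta_i$, and from $\rf$ to $\win$ with probability $c$. In all other cases it \emph{restarts}, that is, its state is redrawn from $\overline\alpha$.
\item On $\flat$, it restarts. \demo
\end{enumerate}
\end{definition}

The symbol $\flat$ and the distinction between $\Sigma_1$ and $\Sigma_2$ are needed only in \S\ref{random}.

\begin{definition}\label{blind}
The state-blind POMDP $G(\cA)$ has states $(q,r)\in\overline Q\times\{\bot,0,1,2\}$. We call $r$ the \emph{register}. Initially $q$ has law $\overline\alpha$ and $r=\bot$. The payoff is $1$ if $q=\win$ and $0$ otherwise. The actions are $\arm$, $\tick$ and the symbols. Under the transition function $P$:
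\begin{enumerate}
\item $\arm$ changes $r=\bot$ to $r=0$;
\item $\tick$ changes $r=0$ to $r=1$, and $r=1$ to $r=2$;
\item If $r\ne\bot$, a symbol is read by the reader, with mark $b=\mathbf 1_{\{r=1\}}$, and $r$ becomes $\bot$.
\end{enumerate}
In the cases not listed, the state does not change. \demo
\end{definition}

Repeating $\arm$ or a symbol is harmless, so the decision maker can make these actions almost certain to take effect. To get mark $1$, however, he needs exactly one of his $\tick$ stages to be active. The best probability he can achieve is
\[
\pi_1(h):=\max_{k\in\N^*}kh(1-h)^{k-1},\qquad h\in(0,1].
\]

\begin{remark}
Comparing consecutive terms shows that $k=\lfloor1/h\rfloor$ attains the maximum, and that $\pi_1(h)=kh(1-h)^{k-1}$ on $[\frac1{k+1},\frac1k]$. This polynomial is strictly increasing on $[0,\frac1k]$, and $\pi_1(1/k)=(1-1/k)^{k-1}\to1/e$. With $\pi_1(0):=1/e$, the function $\pi_1$ is thus continuous and strictly increasing on $[0,1]$. \demo
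\end{remark}

\subsection{Proof of Theorem~\ref{charac} and Corollary~\ref{answers} modulo technical lemmas}\label{assembly}

\begin{lemma}\label{value}
Put $x(h)=(\pi_1(h),\pi_1(h))$. For every weighted automaton $\cA$, the POMDP $G(\cA)$ satisfies
\[
V(h)=\frac1{1+I(x(h))}\qquad\text{for all }h\in[0,1].
\]
\end{lemma}

\begin{lemma}\label{universal}
There is a family $(\cA_\zeta)_{\zeta\in[0,1]}$ of weighted automata, all with the same $\Sigma_1,\Sigma_2,Q$, with the following property. Let $\Gamma\subset(0,1]^2$, and let $\Phi:\Gamma\to[2,3]$ satisfy:
\begin{itemize}
\item[$(*)$] For all $x\in\Gamma$ and $\varepsilon>0$ there is $\rho\in[0,1]^2$ with $\rho<x$ such that $\Phi(x')\le\Phi(x)+\varepsilon$ whenever $x'\in\Gamma$ and $x'>\rho$.
\end{itemize}
Then there is $\zeta$ for which $\cA_\zeta$ satisfies $I=\Phi$ on $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{charac}]
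Clearly 3 implies 2. If 2 holds, then $W$ is nondecreasing by Corollary~\ref{zero} and lower semi-continuous on $(0,1)$ by Remark~\ref{known}. This gives 1. We now assume 1 and prove 3.

Suppose first that $W$ is also left-continuous at $1$. An increasing affine change of $g$ changes $V$ in the same way, so we may assume that $W$ takes values in $[\frac14,\frac13]$. Put
\[
\Gamma=\{x(h):h\in[0,1]\},\qquad\Phi(x(h))=\frac1{W(h)}-1 .
\]
At $x(0)$, condition $(*)$ holds with $\rho=(0,0)$, because $W$ is nondecreasing. At $x(h)$ with $h>0$, it holds with $\rho=x(h-\delta)$ for small $\delta>0$, because $W$ is nondecreasing and left-continuous. Lemmas~\ref{value} and~\ref{universal} give $\zeta$ such that $G(\cA_\zeta)$ has $V=W$.

In general, $W=W_0+\kappa\mathbf 1_{\{h=1\}}$, where $W_0$ is as in the previous paragraph and $\kappa\ge0$. For the second term we use \cite[Example~1]{Nov26}. This state-blind POMDP has states $1,2,\dagger$ and actions $1,2$, and it starts at $1$. In state $i\in\{1,2\}$, action $i$ leads to $3-i$, and the other action leads to the absorbing state $\dagger$. We let the payoff be $0$ at $\dagger$ and $\kappa$ elsewhere. Alternating the actions gives $V(1)=\kappa$. For $0<h<1$, any two consecutive actions lead from any state to $\dagger$ with probability at least $h\min(h,1-h)$. So $V(h)=0$, and then $V(0)=0$ by Corollary~\ref{zero}.

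Finally, take the disjoint union of the two POMDPs, start in each with probability $\frac12$, and double the payoffs. An action is a pair, of which each component uses its own coordinate. With a single signal, a pure strategy is just a pair of action sequences, so the discounted values add up. Hence $V=W$. The numbers of states and actions do not depend on $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{answers}]
For a finite or countably infinite set $\{u_1,u_2,\dots\}\subset(0,1)$, apply Theorem~\ref{charac} to $W(h)=\sum_{n:\,u_n<h}2^{-n}$. For the second claim, apply it to $W=\mathbf 1_{(0,1]}$.
\end{proof}

\subsection{Proof of Lemma~\ref{value}}

We begin with the behavior of the reader alone.

\begin{lemma}\label{blocks}
Let $x\in[0,1]^2$. Start the reader from $\overline\alpha$ and give it a fixed finite sequence of symbols. Suppose that the marks are independent of each other and of the reader's own randomization, and that each letter of $\Sigma_i$ has mark $1$ with probability at most $x_i$. Cut the sequence into \emph{blocks} after every $\#$ and every $\flat$.
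\begin{enumerate}
\item If $B\ge0$ and $F_x(w)\ge B$ for every block $w\#$, then the reader ends at $\win$ with probability at most $1/(1+B)$.
\item Suppose that the mark probabilities are exactly $x_i$. Given no earlier absorption, a block $w\#$ leads to $\win$ with probability $c^{|w|+2}$ and to $\lose$ with probability $c^{|w|+2}F_x(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given no earlier absorption, the state at the start of a block has law $\overline\alpha$ and is independent of the marks of that block. Only blocks ending in $\#$ can cause absorption. Consider a block $w_1\cdots w_n\#$ whose letters have mark probabilities $t_1,\dots,t_n$. It leads to $\win$ with probability $c^{n+2}$. By independence of the marks, it leads to $\lose$ with probability
\[
c^{n+2}\,\alpha\,M_{w_1}(t_1)\cdots M_{w_n}(t_n)\,\beta .
\]
This proves item 2. The matrices $M_\ell(t)$ are nonnegative and nonincreasing in $t$, so the displayed probability is always at least $c^{n+2}F_x(w)$. Summing over blocks gives $\P(\lose)\ge B\,\P(\win)$, which proves item 1.
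\end{proof}

\begin{proof}[Proof of Lemma~\ref{value}]
Let $h,\lambda\in(0,1]$. It suffices to consider pure strategies, which here are sequences $(a_n)$ of actions. Fix one, and let $\mathcal F$ be generated by the coins $X_n$ with $a_n\ne\tick$.

The stages at which the register leaves $\bot$ and returns to $\bot$ are $\mathcal F$-measurable, and hence so is the sequence of symbols read. Suppose that $\tick$ is played $k$ times between a departure from $\bot$ and the next return. The corresponding mark is $1$ if and only if exactly one of these $k$ stages is active. Given $\mathcal F$, this has probability $kh(1-h)^{k-1}\le\pi_1(h)$, or $0$ if $k=0$. Different marks involve disjoint sets of coins. So Lemma~\ref{blocks} applies conditionally on $\mathcal F$, with $x=x(h)$.

\emph{Upper bound.} Fix $T,L\in\N^*$ and put $N=\lceil T/h\rceil$. The stages after $N$ have total weight at most $e^{-\lambda T}$. The expected number of active stages among the first $N$ is at most $T+1$. So the $\mathcal F$-measurable event that more than $L$ symbols are read during these stages has probability at most $(T+1)/L$. Outside this event we apply item 1 of Lemma~\ref{blocks}. Since $\win$ is absorbing, we obtain
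\[
V_\lambda(h)\le\frac1{1+\min_{|w|\le L}F_{x(h)}(w)}+\frac{T+1}L+e^{-\lambda T}.
\]
The right-hand side is continuous in $h\in[0,1]$, so the bound also holds for $h=0$. Letting $L\to\infty$ and then $T\to\infty$ gives $V_\lambda(h)\le1/(1+I(x(h)))$ for all $h\in[0,1]$.

\emph{Lower bound.} Let $h>0$. Fix a word $w$ of length $n$ and $J,L\in\N^*$. For each symbol of $(w\#)^J$ in turn, play $\arm$ for $\lceil L/h\rceil$ stages, then $\tick$ for $\lfloor1/h\rfloor$ stages, then the symbol for $\lceil L/h\rceil$ stages. This takes at most $D/h$ stages, where $D=J(n+1)(2L+3)$, and these stages have total weight at most $\lambda D$.

With probability at least $1-2J(n+1)e^{-L}$, every run of $\arm$ and every run of a symbol contains an active stage. This event is $\mathcal F$-measurable. On it, the reader reads exactly $(w\#)^J$, with independent marks that equal $1$ with probability $\pi_1(h)$. By item 2 of Lemma~\ref{blocks},
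\[
V_\lambda(h)\ge\frac{1-(1-c^{n+2})^J}{1+F_{x(h)}(w)}-2J(n+1)e^{-L}-\lambda D .
\]
Again the bound extends to $h=0$ by continuity. Let $\lambda\to0$, then $L\to\infty$, then $J\to\infty$, and take the supremum over $w$.
\end{proof}

\subsection{Proof of Lemma~\ref{universal}}

We first show that a weighted automaton can check a computation. This is a weighted form of the Freivalds--Condon--Lipton technique \cite{Fre81,ConLip89}.

\begin{lemma}\label{checker}
Let $E\subset\N_0^d$ be recursively enumerable. There is a weighted automaton with $M^0=M^1$, whose alphabet contains distinct letters $\ell_1,\dots,\ell_d$, and whose weight $C$ satisfies
\[
C(w)\in\{1\}\cup[3,\infty)\ \text{ for all }w,\qquad \{z(w):C(w)=1\}=E .
\]
Here $z_i(w)$ is the number of occurrences of $\ell_i$ in $w$.
\end{lemma}

\begin{proof}
We use the following classical result \cite{SheStu63,Min67}. There is a finite program, acting on finitely many counters with values in $\N_0$, which halts if and only if $z\in E$ when started with $z$ in counters $1,\dots,d$ and $0$ in the others. It has one halting line. Each other line has one of the two forms ``add $1$ to counter $j$ and go to line $l$'' and ``if counter $j$ is zero go to line $l$, otherwise subtract $1$ from it and go to line $l'$''.

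Add an auxiliary counter $\star$. We turn the program into a finite directed graph, whose vertices include the lines and whose edges are blank or labeled $+j$, $-j$ or $?j$, where $j$ is a counter.
\begin{itemize}
\item A new initial vertex has loops $\ell_1,\dots,\ell_d$ labeled $+1,\dots,+d$, and a blank edge to the first line.
\item An addition becomes an edge $+j$, and the zero branch of a test becomes an edge $?j$.
\item The nonzero branch becomes a subgraph on new vertices whose paths have the labels
\begin{equation}\label{branch}
(-j)\,\big[(-j)(+\star)\big]^k\,(?j)\,\big[(+j)(-\star)\big]^{k'}\,(?\star),\qquad k,k'\in\N_0 .
\end{equation}
\item The halting line gets a loop $-j$ for each counter $j$.
\end{itemize}
The alphabet is the set of edges. Along any word, the content of counter $j$ is the number of labels $+j$ minus the number of labels $-j$ seen so far; it may be negative. Call a word \emph{valid} if it is a path from the initial vertex to the halting line, and each counter $j$ is zero at every label $?j$ and at the end.

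Suppose that \eqref{branch} is entered with content $n\ge0$ in counter $j$ and $0$ in counter $\star$. Its two tests are passed if and only if $k=k'=n-1$. This requires $n\ge1$, and it leaves $n-1$ in counter $j$ and $0$ in counter $\star$. So the valid words are exactly those that load some $z$, follow the computation on $z$ until it halts, and then empty the counters. Hence $\{z(w):w\text{ valid}\}=E$.

A deterministic automaton that tracks the current vertex, with one error state, gives weight $1$ to the paths from the initial vertex to the halting line, and weight $3$ to all other words. For each counter $j$, consider also the two-state automaton with $\alpha=(\frac12,\frac12)$, $\beta=(1,1)^\top$ and matrices
\[
\operatorname{diag}(6,\tfrac16)\text{ for }+j,\qquad\operatorname{diag}(\tfrac16,6)\text{ for }-j,\qquad\beta\alpha\text{ for }?j,
\]
and the identity for the other letters. Cut a word at the labels $?j$, and let $D_1,D_2,\dots$ be the net changes of counter $j$ over the pieces. The weight of the word is $\prod_i\frac12(6^{D_i}+6^{-D_i})$. It equals $1$ if all $D_i$ vanish, and it is at least $3$ otherwise. The product $C$ of all these weights is therefore $1$ on valid words and at least $3$ on the others.
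\end{proof}

\begin{proof}[Proof of Lemma~\ref{universal}]
The idea is that a word makes a claim of the form ``$\Phi\le\phi$ above the point $\rho$''. The automaton checks the claim against a digit of $\zeta$, and it checks that $x>\rho$.

\emph{The family.} Fix a computable enumeration $n\mapsto(k^n_4,\dots,k^n_9)$, $n\in\N^*$, of $(\N^*)^6$. Put
\[
\rho^n=\big(2-2^{\,1-k^n_5/k^n_4},\ 2-2^{\,1-k^n_7/k^n_6}\big),\qquad\phi_n=1+2^{k^n_8}\,3^{-k^n_9}.
\]
Since $\log_23$ is irrational, the pairs $(\rho^n,\phi_n)$ are dense in $(0,2)^2\times(1,\infty)$. Let $E\subset\N_0^9$ be the recursively enumerable set of all vectors
\[
\big(4^nN,\ (4J+3)N,\ (4J+2)N,\ Nk^n_4,\ Nk^n_5,\ Nk^n_6,\ Nk^n_7,\ k^n_8,\ k^n_9\big),
\qquad n,N\in\N^*,\ J\in\N_0 .
\]
Take $\Sigma$ and $C$ from Lemma~\ref{checker}. Put $\Sigma_2=\{\ell_6\}$ and $\Sigma_1=\Sigma\setminus\Sigma_2$. Writing $z=z(w)$, let $\cA_\zeta$ be the automaton with weight
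\[
F_x(w)=C(w)+2^{z_8}3^{-z_9}+3\Big[2^{\zeta z_1-z_2}+2^{z_3-\zeta z_1}+\big(1-\tfrac{x_1}2\big)^{z_4}2^{z_5}+\big(1-\tfrac{x_2}2\big)^{z_6}2^{z_7}\Big].
\]
It is the direct sum of the automaton for $C$ and five one-state automata. A factor $1-x_i/2$ is produced by $M^0=1$ and $M^1=\frac12$, and all other factors by $M^0=M^1$. The sets $\Sigma_1,\Sigma_2,Q$ do not depend on $\zeta$.

If $C(w)=1$ and $z(w)$ has parameters $(n,J,N)$, then
\begin{equation}\label{weight}
F_x(w)=\phi_n+3\bigg[2^{(4^n\zeta-4J-3)N}+2^{(4J+2-4^n\zeta)N}
+\Big(\frac{2-x_1}{2-\rho^n_1}\Big)^{Nk^n_4}+\Big(\frac{2-x_2}{2-\rho^n_2}\Big)^{Nk^n_6}\bigg].
\end{equation}
The four terms in the bracket are all smaller than $1$ if and only if
\begin{equation}\label{pass}
4J+2<4^n\zeta<4J+3\qquad\text{and}\qquad x>\rho^n .
\end{equation}
In that case they tend to $0$ as $N\to\infty$.

\emph{The choice of $\zeta$.} Put $d_n=2$ if $\Phi(x')\le\phi_n$ for all $x'\in\Gamma$ with $x'>\rho^n$, and $d_n=1$ otherwise. Let $\zeta=\sum_{n\ge1}d_n4^{-n}$. Then $4^n\zeta\in4\N_0+d_n+[\frac13,\frac23]$. So the first condition in \eqref{pass} holds for some $J\in\N_0$ if and only if $d_n=2$. Now fix $x\in\Gamma$.

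\emph{Proof that $I(x)\ge\Phi(x)$.} Since $\Phi\le3$, we need only consider words with $F_x(w)<3$. Such a word has $C(w)=1$, so \eqref{weight} applies, and \eqref{pass} must hold. Hence $d_n=2$ and $x>\rho^n$. This gives $F_x(w)\ge\phi_n\ge\Phi(x)$.

\emph{Proof that $I(x)\le\Phi(x)$.} Let $\varepsilon>0$, and take $\rho$ from $(*)$. By density there is $n$ with
\[
\rho<\rho^n<x\qquad\text{and}\qquad\Phi(x)+\varepsilon<\phi_n<\Phi(x)+2\varepsilon .
\]
Then $d_n=2$, so \eqref{pass} holds for some $J$. For every $N$, Lemma~\ref{checker} gives a word with $C(w)=1$ and parameters $(n,J,N)$. Letting $N\to\infty$ in \eqref{weight} yields $I(x)\le\phi_n<\Phi(x)+2\varepsilon$.
\end{proof}

\section{Concluding remarks}

\subsection{Small counterexamples}\label{small}

A single jump requires no counter machine. The following example plays the role of the threshold automaton of \cite{GimOua10}.

\begin{example}
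Fix $h_0\in[0,1)$. Let $\cA$ have one state and one letter $\ell$, with $\alpha=\beta=1$, $M^1_\ell=0$ and $M^0_\ell=1/(1-\pi_1(h_0))$. Then
\[
F_{x(h)}(\ell^n)=\Big(\frac{1-\pi_1(h)}{1-\pi_1(h_0)}\Big)^n .
\]
The infimum over $n\in\N_0$ is $1$ if $h\le h_0$, and $0$ otherwise. The state-blind POMDP $G(\cA)$ has 20 states and 5 actions, and by Lemma~\ref{value},
\[
V(h)=\begin{cases}1/2,&\text{if }0\le h\le h_0,\\ 1,&\text{if }h_0<h\le1.\end{cases}
\]
For $h_0=\frac12$ we have $M^0_\ell=2$ and may take $c=\frac12$. This gives a discontinuity inside $(0,1)$ with rational data. For $h_0=0$, the left-hand side of \eqref{swap} is $\frac12$ and the right-hand side is $1$. \demo
\end{example}

\subsection{Random signals}\label{random}

Now let $f:\Omega\to\Delta(S)$, as in \cite[\S5.3]{Nov26}. A fresh signal is drawn from $f(\omega_n)$ at every stage, whether or not the state was frozen.

\begin{theorem}\label{noisy}
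A function $W:(0,1]\to\R$ is the function $V$ of some finite POMDP with random signals if and only if it is bounded and is lower semi-continuous on $(0,1)$.
\end{theorem}

\begin{proof}
Necessity follows from Remark~\ref{known}. For sufficiency, we give the letters of $\Sigma_2$ a new kind of mark, which becomes harder to obtain as $h$ grows.

\emph{Step 1: the POMDP.} Modify Definition~\ref{blind} by adding the register values $(\ell,b)\in\Sigma_2\times\{0,1\}$, and change $P$ as follows.
\begin{itemize}
\item If $r\in\{0,1,2\}$ and the action is $\ell\in\Sigma_2$, the reader does not move, and the register becomes $(\ell,b)$ with $b$ uniform.
\item If $r=(\ell,b)$, the action is irrelevant. With probability $\frac12$, the bit $b$ is redrawn uniformly. With probability $\frac12$, the letter $\ell$ is read with mark $b$ and the register becomes $\bot$.
\end{itemize}
The signal is $\mathsf{idle}$ if $r=\bot$, and $\mathsf{armed}$ if $r\in\{0,1,2\}$. It is $+$ if $r=(\ell,1)$, and it is uniform on $\{+,-\}$ if $r=(\ell,0)$. We call a maximal run of signals in $\{+,-\}$ a \emph{noisy phase}.

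\emph{Step 2: beliefs in a noisy phase.} In $G_h$, the phase ends with probability $h/2$ at each stage, whatever $b$ is. Given that it does not end, $b$ is redrawn with probability $\eta=h/(2-h)$. Let $y$ be the conditional probability that $b=1$, given the signals of the phase so far. After a signal $-$, it is $0$. If the first signal is $+$, it is $y_1=\frac23$. A later signal $+$ changes $y$ to
\[
\Psi(y)=\frac{2\overline y}{1+\overline y},\qquad\text{where }\overline y=(1-\eta)y+\frac\eta2 .
\]
The map $\Psi$ is continuous and nondecreasing, and $\Psi(\frac23)\ge\frac23$. So the sequence $y_{j+1}=\Psi(y_j)$ is nondecreasing and converges to some $\pi_2(h)\in[\frac23,1]$. By induction, the conditional probability after $j$ signals is at most $y_j$, with equality if they are all $+$. The limit $y=\pi_2(h)$ is a fixed point of $\Psi$, which means that
\[
\eta=2\cdot\frac{y}{2y-1}\cdot\frac{1-y}{2-y}.
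\]
The right-hand side is strictly decreasing on $[\frac23,1]$. Hence $\pi_2$ is strictly decreasing on $(0,1]$. Put $\pi(h)=(\pi_1(h),\pi_2(h))$.

\emph{Step 3: the value is $V(h)=1/(1+I(\pi(h)))$.} By Remark~\ref{known}, $V(h)$ is the supremum over strategies of the probability of reaching $\win$.

Fix a strategy, and condition on a finite history of positive probability. The history determines when the excursions of the register from $\bot$ begin and end, and which symbols have been read. The joint probability of the history and of a compatible path of the register is a function of the history alone, multiplied by one factor for each excursion. So the marks are conditionally independent. They are also conditionally independent of the reader's own randomization, which affects neither the register nor the signals. The signals do not depend on which $\tick$ stages are active, so a letter of $\Sigma_1$ whose excursion contains $k$ such stages has mark $1$ with conditional probability $kh(1-h)^{k-1}\le\pi_1(h)$. By Step 2, a letter of $\Sigma_2$ has mark $1$ with conditional probability at most $\pi_2(h)$. Item 1 of Lemma~\ref{blocks} now gives $V(h)\le1/(1+I(\pi(h)))$.

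Conversely, fix a word $w$ and $j\in\N^*$. The decision maker sees when $\arm$ or a symbol takes effect, so he can repeat each until it does. In one \emph{attempt}, he has the letters of $w$ read in turn, playing $\tick$ exactly $\lfloor1/h\rfloor$ times after each arming. He then has $\#$ read if every noisy phase of the attempt consisted of exactly $j$ signals, all equal to $+$. Otherwise he has $\flat$ read. He repeats such attempts forever.

Each attempt is almost surely finite, and it ends with $\#$ with the same positive probability. Given that it does, the marks of its letters are independent, with probabilities $\pi_1(h)$ on $\Sigma_1$ and $y_j$ on $\Sigma_2$. By item 2 of Lemma~\ref{blocks}, $\win$ is reached with probability $1/(1+F_{(\pi_1(h),y_j)}(w))$. Letting $j\to\infty$ and taking the supremum over $w$ completes this step.

\emph{Step 4: conclusion.} Suppose first that $W$ is bounded and lower semi-continuous on all of $(0,1]$. We may assume that it takes values in $[\frac14,\frac13]$. Put $\Gamma=\{\pi(h):h\in(0,1]\}$ and $\Phi(\pi(h))=1/W(h)-1$. Given $h$ and a small $\delta>0$, let
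\[
\rho=\big(\pi_1(h-\delta),\ \pi_2(h+\delta)\big),
\]
with the second coordinate replaced by $0$ if $h=1$. Then $\rho<\pi(h)$, and $\pi(h')>\rho$ implies $|h'-h|<\delta$. So $(*)$ follows from the lower semi-continuity of $W$. Lemma~\ref{universal} and Step 3 give a POMDP with $V=W$.

In general, let $W_0$ agree with $W$ on $(0,1)$, and let $W_0(1)=\inf W$. Then $W_0$ is lower semi-continuous on $(0,1]$, and $W=W_0+\kappa\mathbf 1_{\{h=1\}}$ with $\kappa\ge0$. We add the second term as in \S\ref{assembly}, giving the three added states one new common signal.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Car16} P. Cardaliaguet, C. Rainer, D. Rosenberg and N. Vieille (2016). Markov games with frequent actions and incomplete information---the limit case. \emph{Mathematics of Operations Research} 41, 49--71.

\bibitem{Cha22} K. Chatterjee, R. Saona and B. Ziliotto (2022). Finite-memory strategies in POMDPs with long-run average objectives. \emph{Mathematics of Operations Research} 47, 100--119.

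\bibitem{ConLip89} A. Condon and R. J. Lipton (1989). On the complexity of space bounded interactive proofs. \emph{Proceedings of FOCS}, 462--467.

\bibitem{DimYak18} M. Dimitrijevs and A. Yakary{\i}lmaz (2018). Postselecting probabilistic finite state recognizers and verifiers. arXiv:1807.05169.

\bibitem{Dra62} A. W. Drake (1962). \emph{Observation of a Markov Process Through a Noisy Channel}. Doctoral thesis, MIT.

\bibitem{Fre81} R. Freivalds (1981). Probabilistic two-way machines. \emph{Proceedings of MFCS}, LNCS 118, 33--45.

\bibitem{GimOua10} H. Gimbert and Y. Oualhadj (2010). Probabilistic automata on finite words: decidable and undecidable problems. \emph{Proceedings of ICALP}, LNCS 6199, 527--538.

\bibitem{Mad03} O. Madani, S. Hanks and A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147, 5--34.

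\bibitem{Min67} M. L. Minsky (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem{Ney13} A. Neyman (2013). Stochastic games with short-stage duration. \emph{Dynamic Games and Applications} 3, 236--278.

\bibitem{Nov24a} I. Novikov (2024). Zero-sum state-blind stochastic games with vanishing stage duration. arXiv:2401.10572.

\bibitem{Nov24b} I. Novikov (2024). Asymptotic value in zero-sum stochastic games with vanishing stage duration and public signals. arXiv:2403.07467.

\bibitem{Nov26} I. Novikov (2026). Strategies in POMDPs with stage duration. arXiv:2603.16055.

\bibitem{Ren11} J. Renault (2011). Uniform value in dynamic programming. \emph{Journal of the European Mathematical Society} 13, 309--330.

\bibitem{RSV02} D. Rosenberg, E. Solan and N. Vieille (2002). Blackwell optimality in Markov decision processes with partial observation. \emph{Annals of Statistics} 30, 1178--1193.

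\bibitem{Rot24} G. Rote (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

\bibitem{SheStu63} J. C. Shepherdson and H. E. Sturgis (1963). Computability of recursive functions. \emph{Journal of the ACM} 10, 217--255.

\bibitem{Sor18} S. Sorin (2018). Limit value of dynamic zero-sum games with vanishing stage duration. \emph{Mathematics of Operations Research} 43, 51--63.

\bibitem{SorVig16} S. Sorin and G. Vigeral (2016). Operator approach to values of stochastic games with varying stage duration. \emph{International Journal of Game Theory} 45, 389--410.

\end{thebibliography}

\end{document}
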